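# Recovering Equal-Variance Linear Causal Models Is P-Complete and, in Exact Arithmetic, as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear causal model with equal noise variances can be recovered from its covariance matrix by pivoted Cholesky factorization. Cai, Li, Sun and Li (2023) do this with $O(p^3)$ operations in $p$ sequential rounds. We ask how far these two costs can be reduced when the covariance is given exactly.

First, we show that orienting a single edge is P-complete. This holds for rational covariances with unit noise variances and eigenvalues arbitrarily close to one; the edge weights may be exponentially small. Thus no algorithm has polylogarithmic parallel time on polynomially many processors unless P = NC.

Second, randomized algebraic computation trees need $\Omega(p^\omega)$ operations to find the graph, where $\omega$ is the matrix multiplication exponent. This holds with a constant conditional variance gap, provided that arbitrarily small weights are allowed. For a constant gap we give an algorithm with the same exponent. In the same model of computation, detecting a latent parent under unit noise variances also has exponent exactly $\omega$.

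## 1 Introduction

Learning a directed acyclic graph (DAG) by optimizing a score is NP-hard in general (Chickering, 1996). Linear models with equal noise variances are the standard tractable case. They are identifiable (Peters and Bühlmann, 2014), and conditional variances reveal a causal ordering one node at a time (Ghoshal and Honorio, 2018; Chen et al., 2019). Cai et al. (2023) merge ordering and regression into one Cholesky factorization, called CDCF. It takes $O(p^3)$ operations, and its inner loop can run in parallel. Its outer loop has $p$ rounds. Lower bounds for equal-variance models have mainly concerned the sample size (Gao et al., 2022).

Gaussian elimination with pivoting is P-complete on general matrices (Vavasis, 1989), and so is maximum flow with exponentially large capacities (Goldschlager et al., 1982). These are the closest results on parallel time, but they do not apply here. An equal-variance covariance satisfies $p$ exact equations, one for each pivot along the causal ordering. A reduction has to satisfy all of them *without knowing that ordering*.

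On the arithmetic side, several problems of linear algebra are as hard as matrix multiplication (Baur and Strassen, 1983; Bürgisser et al., 1991). Bürgisser (2004), with credit to Lickteig, bounds the approximate complexity of a polynomial by the cost of testing membership in its graph. We follow that perturbation approach, but must handle many simultaneous tests on promised inputs.

**Contributions.** We take the exact covariance as input.

1. We prove that equal-variance causal discovery is P-complete when exponentially small weights are allowed (Theorem 2.2). The construction encodes any Boolean circuit in a covariance whose ordering depends on the gate values and whose pivots do not. To our knowledge, this is the first P-hardness result for this model.
2. For algebraic computation trees, we show that graph recovery with a constant variance gap and no minimum edge weight has exponent exactly $\omega$ (Theorems 2.3 and 2.4).
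3. For the same trees, we show that detecting a latent parent in a unit-variance model has exponent exactly $\omega$, with no gap assumption (Theorem 3.1).

**Organization.** Section 2 treats fully observed models and Section 3 treats latent variables. Section 4 concludes. Proofs are in the appendix.

**Notations.** We write $\operatorname{Var}(X_j\mid X_S)$ for the residual variance of the linear regression of $X_j$ on $X_S$. NC denotes polylogarithmic time on polynomially many processors, and RNC is its randomized version. It is known that $2\le\omega<2.372$ (Dupont et al., 2026), and OpenAI (2026) has announced $\omega\le 9/4$. We use no numerical value of $\omega$. Throughout, $\tau>\omega$ is an arbitrary constant.

## 2 The Cost of Recovering Linear Causal Models

### 2.1 Preliminaries and Assumptions

Consider the model $X_j=\sum_iW_{ij}X_i+N_j$, where the support of $W$ is a DAG. The noises are centered and uncorrelated, with positive variances forming a diagonal matrix $D$. Then

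$$\Sigma=(I-W)^{-\mathrm T}D\,(I-W)^{-1}.\tag{1}$$

The model is a *unit model* if $D=I$. An ordering is *causal* if parents precede their children.

The *pivots* of an ordering are the variances of each variable given its predecessors. Cholesky factorization shows that every ordering represents $\Sigma$ in the form (1), with its pivots as the noise variances. CDCF repeatedly selects the remaining node of smallest conditional variance, without knowing $D$.

In a unit model, let $S$ be closed under taking parents, and let $j\notin S$. If all parents of $j$ are in $S$, then $\operatorname{Var}(X_j\mid X_S)=1$. Otherwise, let $i$ be the last parent outside $S$ in a causal ordering. The coefficient of $N_i$ in $X_j$ is $W_{ij}$, so

$$\operatorname{Var}(X_j\mid X_S)\ge 1+W_{ij}^2.\tag{2}$$

Hence CDCF finds a causal ordering, and $\Sigma$ determines $W$.

**Margin.** An ordering is *$\delta$-greedy* if each selected conditional variance is less than $1+\delta$ times the smallest one available. A model has *margin* $\delta$ if every $\delta$-greedy ordering is causal.

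By (2), a unit model whose nonzero weights have modulus at least $w$ has margin $w^2$. Assumption A2 of Cai et al., imposed for every arrangement within the layers, says that later layers exceed the current layer in conditional variance by at least $\Delta$. It gives margin $\Delta/\max_jD_{jj}$.

### 2.2 Construction

We build a Gaussian vector from *units* joined by *links*. A link with ratio $\lambda\in(0,1)$ is a pair of centered variables with squared correlation $1-\lambda$. These are called *ports*, and they belong to two different units. Different links are independent. The observed variables of a unit are an invertible linear function of its ports.

Fix an ordering of the units. A port is *in* if its partner belongs to an earlier unit, and *out* otherwise. Given all earlier units, the ports of a unit are independent. An out port keeps its variance, while the variance of an in port is multiplied by $\lambda$.

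We also allow independent unpaired ports, called *stubs*. An out stub has variance $1$, and an in stub has variance $\lambda$. They imitate a port of variance one that is permanently out or in.

There are three kinds of unit.

- A **one-in unit** has four ports $\xi$ of variance one and common ratio $\lambda$. Its variables are $H\xi$, where $H$ is a fixed orthogonal matrix with entries $\pm\frac12$. Its *legal states* are those with exactly one port in.
- A **one-out unit** has the same form. Its legal states are those with exactly one port out.
- A **splitter** has a heavy port $\xi_0$ of variance one and ratio $\lambda_0$. It also has light ports $\xi_1,\dots,\xi_\ell$, with variances $a_i$ and ratios $\lambda_i$. Put $P_i=\lambda_1\cdots\lambda_i$ and $P_0=1$, and require $P_\ell=\lambda_0$. Its variables are
$$X_0=\xi_0,\qquad X_i=w_i\xi_0+\xi_i,\qquad w_i=\sqrt{a_i(1-\lambda_i)/P_{i-1}}.\tag{3}$$
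It has two legal states. In the *forward* state only the heavy port is in. In the *backward* state only the heavy port is out.

**Lemma 2.1.** *In each legal state, the variables of a unit can be ordered so that every variable receives a pivot that does not depend on the state. In the resulting model, a forward splitter has the edge $X_0\to X_\ell$, and a backward splitter has the edge $X_\ell\to X_0$.*

Now take a circuit with gates $1,\dots,n$ in topological order. Each gate is a constant or a NAND of two earlier gates. For a small rational $\theta\in(0,1]$, set

$$\theta_g=\theta4^{-g},\qquad \rho_g=\frac{2\theta_g}{1+\theta_g^2},\qquad \Lambda_g=1-\rho_g^2=\Big(\frac{1-\theta_g^2}{1+\theta_g^2}\Big)^2.$$

Every gate $g$ has two splitters $r_0,r_1$, called its *rails*, with heavy ratio $\Lambda_g$. It also has a one-in unit $m$. The rail indexed by the value of the gate will be forward, and the other backward.

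- **Constant gates.** If the value is $\gamma$, the heavy port of $r_\gamma$ is an in stub. That of the other rail is an out stub.
- **NAND gates.** Let $x_0,x_1$ and $y_0,y_1$ be the rails of the two inputs. Add one-in units $s_{ab}$ and $o_a$, and one-out units $t_{ab}$ and $c$, for $a,b\in\{0,1\}$. Add the links
$$x_a\!-\!s_{ab},\quad s_{ab}\!-\!c,\quad s_{ab}\!-\!t_{ab},\quad y_b\!-\!t_{ab},\quad t_{ab}\!-\!o_{\mathrm{NAND}(a,b)},\quad o_a\!-\!r_a.$$
Each has port variances one and covariance $\rho_g$, hence ratio $\Lambda_g$. The link $o_a\!-\!r_a$ is heavy at $r_a$. The links at $x_a$ and $y_b$ are light at those rails.
- **Remainders.** So far, the two rails of $g$ have the same product $\Pi_g$ of light ratios. Give each rail a last light link, to $m$, of ratio $\mu_g=\Lambda_g/\Pi_g$. Its port variances are $1-\mu_g$ at the rail and $1$ at $m$. Its covariance is $1-\mu_g$.

Finally, pad one-in units to four ports with out stubs, and one-out units with in stubs.

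The geometric decay of the weights is borrowed from the maximum flow reduction of Goldschlager et al. (1982), and two-rail logic is standard. The units are what make the equal-variance equations hold exactly.

### 2.3 Parallel Time

**Theorem 2.2 (P-completeness).** *Fix $\eta\in(0,1)$. The following promise problem is P-complete under NC reductions.*

*The input is a rational matrix $\Sigma$ and two nodes $i,j$. It is promised that $\Sigma$ is exactly the covariance of a unit model, that its eigenvalues lie in $[1-\eta,1+\eta]$, and that $i$ and $j$ are adjacent. The question is whether the edge is $i\to j$.*

Any causal ordering answers this question. So an NC algorithm for a causal ordering would give P = NC, and an RNC algorithm would give P $\subseteq$ RNC.

In contrast, once an ordering is supplied, all pivots and weights are ratios of minors, which are computable in NC (Berkowitz, 1984). The sequential difficulty lies entirely in finding the ordering. Unless P = NC, the outer loop of CDCF cannot be replaced by polylogarithmically many NC steps, such as matrix products, inversions and sorts.

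**Remark 1.** The weights in the hard instances are exponentially small in the number of gates. The theorem makes no claim about models with margin $1/\mathrm{poly}(p)$.

**Remark 2.** If arbitrary rational noise variances are supplied with the input and the eigenvalue promise is dropped, the proof gives P-completeness for DAGs of bounded degree.

### 2.4 Arithmetic Cost

An *algebraic computation tree* performs the operations $+,-,\times,\div$ on real inputs, constants and earlier results, and it branches on signs. Its leaves carry the answers. A *randomized tree of depth $T$* is a measurable probability distribution over such trees of depth at most $T$. It must be correct with probability at least $2/3$ on every admissible input. CDCF fits this model when written in $LDL^{\mathrm T}$ form.

**Theorem 2.3 (Lower bound for the graph).** *Let $p\ge20$. Consider unit models with causal ordering $1,\dots,p$, margin $1/125$, and covariance eigenvalues in $[\frac12,2]$. No minimum edge weight is imposed. Every randomized tree that finds the DAG from $\Sigma$ on this class has depth*

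$$T\ge\frac1{18}\Big(\frac{\lfloor p/5\rfloor}{3}\Big)^{\omega}.$$

The tree knows the ordering and need not output any weight. The bound uses no complexity conjecture.

To attain this exponent, we select pivots from random sketches, as Duersch and Gu (2017) and Martinsson et al. (2017) do for QR factorization. We apply the idea recursively. Let $M=\lceil C\delta^{-2}\log^3p\rceil$ for a large constant $C$.

> **Algorithm 1.** Compute a square matrix $Y$ with $Y^{\mathrm T}Y=\Sigma$. Order the nodes by Select$(Y,p)$. Factor $\Sigma$ in that order and return $W$.
>
> **Select$(Y,s)$:**
> 1. If $Y$ has more than $Ms$ rows, replace it by $GY$. Here $G$ has $Ms$ rows and fresh independent $N(0,1/(Ms))$ entries.
> 2. If $s=1$, return a shortest column.
> 3. Let $S_1=$ Select$(Y,\lceil s/2\rceil)$.
> 4. Project the other columns orthogonally to those in $S_1$, obtaining $Y'$.
> 5. Return $S_1$ followed by Select$(Y',\lfloor s/2\rfloor)$.

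**Theorem 2.4 (Matching exponent).** *For every model with margin $\delta\le1$, Algorithm 1 returns $W$ with probability at least $1-1/p$. It uses $O(p^\tau\delta^{-2}\log^4p)$ exact real operations, including square roots and Gaussian draws. If the eigenvalues of $\Sigma$ lie in $[\frac12,2]$, it can be implemented as a randomized tree of that depth.*

The operation count does not depend on the degree or the condition number, and the noise variances need not be equal.

## 3 Linear Causal Models with Latent Variables

Cai et al. detect latent variables by looking for a pivot that exceeds the common noise variance. We consider the corresponding decision problem. The input is the covariance of $p$ observed nodes in a unit model that may have further, hidden nodes. The task is to decide whether some observed node has a hidden parent.

**Theorem 3.1 (Detecting a latent parent).** *A hidden parent exists if and only if $\det\Sigma>1$. Hence the problem is in NC for rational inputs, and $O(p^\tau)$ operations suffice. Conversely, for $p\ge20$, every randomized tree for it satisfies the lower bound of Theorem 2.3. This remains true if there is at most one hidden node, with arbitrarily small weight allowed, and the eigenvalues of $\Sigma$ lie in $[\frac12,2]$.*

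Thus detection is parallelizable. Recovery inherits the hardness of Theorem 2.2, since a method for latent models must also handle inputs with no hidden nodes.

## 4 Conclusion

We have bounded both ways of speeding up Cholesky-based causal discovery from exact covariances. Polylogarithmic parallel time is impossible for general unit models unless P = NC. For algebraic computation trees and a constant margin, the exponent of graph recovery can be lowered from $3$ to $\omega$ and no further. We have not determined whether exponent $\omega$ is attainable without a margin assumption, or the parallel complexity at inverse polynomial margin.

## Appendix A: Proofs

### A.1 Parallel Time

**Proof of Lemma 2.1.** Condition on all earlier units.

A one-in unit has covariance $I-(1-\lambda)hh^{\mathrm T}$, where $h$ is the column of $H$ belonging to its in port. Its $j$th leading minor is $1-j(1-\lambda)/4$.

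A one-out unit has covariance $\lambda I+(1-\lambda)hh^{\mathrm T}$, where $h$ belongs to its out port. Its $j$th leading minor is $\lambda^{j-1}(\lambda+j(1-\lambda)/4)$. In both cases the minors, and hence the pivots, do not depend on $h$.

For a forward splitter, use the order $X_0,X_1,\dots,X_\ell$. The pivots are $\lambda_0,a_1,\dots,a_\ell$. The coefficient of $X_0$ in the regression of $X_\ell$ is $w_\ell\neq0$.

For a backward splitter, use the order $X_1,\dots,X_\ell,X_0$. Now $\xi_0$ has variance one and $\xi_i$ has variance $a_i\lambda_i$. Suppose that $X_0$ has variance $P_{i-1}$ given $X_1,\dots,X_{i-1}$, which is true for $i=1$. Then the pivot of $X_i$ is

$$w_i^2P_{i-1}+a_i\lambda_i=a_i.$$

Conditioning on $X_i$ changes the variance of $X_0$ to $P_{i-1}\cdot a_i\lambda_i/a_i=P_i$. By induction, the pivot of $X_0$ is $P_\ell=\lambda_0$. The coefficient of $X_\ell$ in its regression is $w_\ell P_{\ell-1}/a_\ell\ne0$. ∎

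**Proof of Theorem 2.2.** CDCF solves the problem in polynomial time, because every number it needs is a ratio of minors. For hardness, we reduce from evaluating gate $n$ of a NAND circuit, which is P-complete (Greenlaw et al., 1995). We use the construction of Section 2.2.

*Step 1: the construction is well defined and rational.* Each later gate $h$ attaches at most four light links to a rail of $g$. Since $\theta_g\le\frac14$,

$$1-\Pi_g\le4\sum_{h>g}\rho_h^2\le\frac{16}{15}\theta_g^2<3\theta_g^2<\rho_g^2.$$

Therefore $\Lambda_g\le\mu_g<1$, and the light ratios of each rail multiply to $\Lambda_g$.

In (3), every $P_{i-1}$ is a product of numbers $\Lambda_h$, so it is a rational square. The number $a_i(1-\lambda_i)$ is either $\rho_h^2$ or $(1-\mu_g)^2$. Thus all $w_i$ are rational, and so is the covariance of the observed vector $X$. It is positive definite, because $X$ is an invertible function of the ports.

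*Step 2: some ordering makes all states legal.* Write $\bar a=1-a$. Let a NAND gate $g$ have input values $\alpha,\beta$ and value $\gamma$. Define two lists:

$$E_g=(s_{\alpha\beta},\ s_{\alpha\bar\beta},\ t_{\alpha\beta},\ o_\gamma,\ r_\gamma),$$

$$L_g=(m,\ r_{\bar\gamma},\ o_{\bar\gamma},\ t_{\alpha\bar\beta},\ t_{\bar\alpha\beta},\ s_{\bar\alpha\beta},\ c,\ s_{\bar\alpha\bar\beta},\ t_{\bar\alpha\bar\beta}).$$

For a constant gate, put $E_g=(r_\gamma)$ and $L_g=(m,r_{\bar\gamma})$. Order all units as

$$E_1,\dots,E_n,\ L_n,\dots,L_1.$$

Then $x_\alpha$ and $y_\beta$ precede all units of $g$, while $x_{\bar\alpha}$ and $y_{\bar\beta}$ follow them. Reading the lists gives the following table.

| One-in unit | Only earlier neighbor | One-out unit | Only later neighbor |
|---|---|---|---|
| $s_{\alpha\beta}$, $s_{\alpha\bar\beta}$ | $x_\alpha$ | $t_{\alpha\beta}$ | $o_\gamma$ |
| $s_{\bar\alpha\beta}$ | $t_{\bar\alpha\beta}$ | $t_{\alpha\bar\beta}$ | $y_{\bar\beta}$ |
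| $s_{\bar\alpha\bar\beta}$ | $c$ | $t_{\bar\alpha\beta}$ | $s_{\bar\alpha\beta}$ |
| $o_\gamma$ | $t_{\alpha\beta}$ | $t_{\bar\alpha\bar\beta}$ | $y_{\bar\beta}$ |
| $o_{\bar\gamma}$ | $r_{\bar\gamma}$ | $c$ | $s_{\bar\alpha\bar\beta}$ |
| $m$ | $r_\gamma$ | | |

The light neighbors of a rail are $m$ and units of later gates. All of them lie between $r_\gamma$ and $r_{\bar\gamma}$. The heavy port of $r_\gamma$ is in, and that of $r_{\bar\gamma}$ is out. So $r_\gamma$ is forward and $r_{\bar\gamma}$ is backward.

All states are therefore legal. By Lemma 2.1, $X$ satisfies a model $X_v=\sum_uW_{uv}X_u+N_v$ whose noise variances $d_v$ are rational and can be computed without evaluating the circuit. In rail $r_1$ of gate $n$, the edge between $X_0$ and $X_\ell$ points to $X_\ell$ exactly when the output is $1$.

*Step 3: passing to unit variances.* Dividing by $\sqrt{d_v}$ would give irrational entries, so we replace each variable by a block.

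Write $d_v=e/f=ef/f^2$ with positive integers $e,f$. Each power of two in the binary expansion of $ef$ is a square or a sum of two equal squares. This gives a rational vector $b_v$ of polynomial length, with no zero entries and $\|b_v\|^2=d_v$. Set

$$Y_v=\frac{b_v}{d_v}X_v+Z_v,\qquad Z_v\sim N\Big(0,\ I-\frac{b_vb_v^{\mathrm T}}{d_v}\Big),$$

where the $Z_v$ are independent of each other and of $X$. The covariance $\Sigma$ of $Y$ is rational. Since $X_v=b_v^{\mathrm T}Y_v$,

$$Y_v=\sum_u\frac{W_{uv}}{d_v}\,b_vb_u^{\mathrm T}Y_u+\Big(\frac{b_v}{d_v}N_v+Z_v\Big).$$

The terms in parentheses are independent, and each has covariance $I$. Hence $Y$ is a unit model. Every edge $u\to v$ becomes an edge from each coordinate of $Y_u$ to each coordinate of $Y_v$.

Take $i$ and $j$ to be the first coordinates of the blocks replacing $X_0$ and $X_\ell$ in rail $r_1$ of gate $n$. The edge is $i\to j$ exactly when the circuit outputs $1$.

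*Step 4: eigenvalues.* Let $\bar\Sigma$ be the covariance of the variables $X_v/\sqrt{d_v}$. Let $R$ have the orthonormal columns $b_v/\sqrt{d_v}$, each supported on its own block. Then

$$\Sigma=R\bar\Sigma R^{\mathrm T}+I-RR^{\mathrm T}.$$

It therefore suffices to show that $\|\bar\Sigma-I\|=O(\theta)$, uniformly over circuits.

Scale all paired ports to variance one. Every ratio is $1-O(\theta^2)$, so the covariance of the ports is within $O(\theta)$ of $I$ in spectral norm. The map from these ports to the variables $X_v/\sqrt{d_v}$ is block diagonal, and each block is within $O(\theta)$ of an orthogonal matrix. For one-in and one-out units, this holds because the pivots lie in $[\lambda,1]$. For splitters, it follows from

$$\sum_i\frac{w_i^2}{a_i}\le\sum_i\Big(\frac1{P_i}-\frac1{P_{i-1}}\Big)=\frac1{\lambda_0}-1=O(\theta^2).$$

A sufficiently small constant $\theta$ gives the eigenvalue promise.

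All entries have polynomial bit length. They are obtained by sums, iterated products and binary expansions of integers, and fractions need not be reduced. The reduction is therefore in NC. ∎

**Proof of Remark 2.** Circuit evaluation remains P-complete with bounded fan-out, since a value can be copied through a tree of double negations. Each unit then has bounded size and boundedly many links. Stop after Step 2. The parents of a variable lie in its own unit or in linked units, so the degree is bounded. For membership in P, run CDCF with each conditional variance divided by the supplied noise variance. ∎

### A.2 Arithmetic Lower Bounds

We use Bini's theorem in the following form (Bürgisser et al., 1997, Chapters 15 and 20). If the tensor of $k\times k$ matrix multiplication, $k\ge2$, is a limit of tensors of rank at most $R$, then $R\ge k^\omega$.

By carrying numerators and denominators separately, a tree of depth $T$ becomes a division-free tree with at most $L=3T$ multiplications on each path. We work with such trees. The first lemma is a version of the argument of Baur and Strassen (1983).

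**Lemma A.1.** *Suppose a polynomial $Q$ is computed with $L$ multiplications and any number of linear operations. Then its third derivative at any point, composed with any three linear maps, is a trilinear form of rank at most $6L$.*

*Proof.* Run the computation over $\mathcal R=\mathbb R[s_1,s_2,s_3]/(s_1^2,s_2^2,s_3^2)$ on the input $\xi_0+\sum_is_i\xi_i$, where $\xi_i$ is linear in the $i$th argument. Index coefficients by their monomials. For a product $f=gh$,

$$f_{jk}=g_\emptyset h_{jk}+g_{jk}h_\emptyset+g_jh_k+g_kh_j.$$

So, for each pair $jk$, all coefficients $f_{jk}$ lie in the span of $2L$ fixed products of two linear forms. Moreover,

$$f_{123}=g_\emptyset h_{123}+g_{123}h_\emptyset+\sum_{i}(g_ih_{jk}+g_{jk}h_i),$$

where $\{j,k\}=\{1,2,3\}\setminus\{i\}$. By induction, $Q_{123}$ is a sum of these $6L$ products, each multiplied by a linear form in the remaining argument. ∎

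The next lemma turns many sign tests into one polynomial with many large derivatives. For $x\in\{0,1\}^n$, let $x^{(k)}$ denote $x$ with bit $k$ flipped.

**Lemma A.2.** *Fix a division-free tree with at most $L$ multiplications per path, and a polynomial map $\Phi(z,u)$ into its input space, with $u\in\mathbb R^n$. The following holds for all $z_0$ outside a null set.*

*Let $x\in\{0,1\}^n$ and $\mathcal K\subseteq\{1,\dots,n\}$. Suppose that, for each $k\in\mathcal K$ and all small $\epsilon>0$, the inputs $\Phi(z_0,\epsilon x)$ and $\Phi(z_0,\epsilon x^{(k)})$ reach different leaves. Then there are polynomials $Q_\epsilon$, each computed with $L$ multiplications and linear operations, and bounded points $u_\epsilon\ge0$, with the following property. At $(z_0,u_\epsilon)$, as $\epsilon\to0$:*

- *the $z$-derivatives of $G_\epsilon=Q_\epsilon\circ\Phi$ of order at most three are bounded;*
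- *$|\partial G_\epsilon/\partial u_k|\to\infty$ for every $k\in\mathcal K$.*

*Proof.* For each test polynomial $h_i$ in the tree, expand

$$h_i(\Phi(z,\epsilon x+y))=\sum_\alpha c_{i\alpha}(z,\epsilon)\,y^\alpha.$$

For each nonzero $c_{i\alpha}$, let $\nu_{i\alpha}$ be its order in $\epsilon$. Exclude all $z_0$ at which the coefficient of $\epsilon^{\nu_{i\alpha}}$ vanishes for some $x,i,\alpha$. This is a null set.

For small $\epsilon$, the paths of the inputs under consideration are constant. Keep only the tests on the path of $\Phi(z_0,\epsilon x)$, and discard those whose expansion is zero. Put $\nu_i=\nu_{i0}$ if $c_{i0}\ne0$. Otherwise put $\nu_i=1+\max_\alpha\nu_{i\alpha}$.

We claim that, for each $k\in\mathcal K$, some test has a term with

$$\alpha\ne0\text{ supported on }\{k\},\qquad \nu_{i\alpha}<\nu_i.\tag{4}$$

Take the test at which the two paths separate. The flipped input corresponds to $y=\pm\epsilon e_k$. If $c_{i0}=0$, the value there is nonzero, so some pure power of $y_k$ occurs, and (4) follows. If $c_{i0}\ne0$ and (4) fails, the flipped value is $c_{i0}(z_0,\epsilon)(1+O(\epsilon))$. It then has the same sign as the original value, a contradiction.

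Let $r$ minimize $\sum_kr_k$ over the nonempty polyhedron

$$r\ge0,\qquad \nu_{i\alpha}+\alpha\cdot r\ge\nu_i\quad\text{whenever }c_{i\alpha}\ne0.$$

By (4), $r_k>0$ for $k\in\mathcal K$. By minimality, each such $k$ appears in a tight constraint with $\alpha_k>0$.

Set $Q_\epsilon=\sum_i\beta_i\epsilon^{-\nu_i}h_i$ for constants $\beta_i$. All these tests lie on one path, so $L$ multiplications suffice. The constraints imply that

$$F_\epsilon(z,v)=G_\epsilon\big(z,\ \epsilon x+(\epsilon^{r_k}v_k)_k\big)$$

converges coefficientwise to a polynomial $F_0$. By tightness, $\partial_{v_k}F_0(z_0,v)$ is a nonzero polynomial in $(\beta,v)$ for each $k\in\mathcal K$. Choose $\beta$ and $v\in(0,1)^n$ at which none of them vanishes, and put $u_\epsilon=\epsilon x+(\epsilon^{r_k}v_k)_k$.

The $z$-derivatives converge, while $\partial_{u_k}G_\epsilon=\epsilon^{-r_k}\partial_{v_k}F_\epsilon$ diverges for $k\in\mathcal K$. ∎

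**Proof of Theorem 2.3 and of the lower bound in Theorem 3.1.**

*Step 1: instances.* Let $n=\lfloor p/5\rfloor$ and $i_k=2n+3k-2$ for $1\le k\le n$. Let $\Phi(z,u)$ be the matrix (1), with $W$ strictly upper triangular.

- For the graph problem, set $D=I$ and $u_k=W_{i_k,i_k+2}$.
- For the latent problem, set $u_k=D_{i_ki_k}-1$, and let the other diagonal entries of $D$ be one.

In both cases $z$ lists all remaining strictly upper triangular entries of $W$, and $\Phi$ is polynomial. Let $z$ range over a small open box around the path with weights $W_{i,i+1}=1/10$. Take $u=\epsilon x$ with $\epsilon$ small. The eigenvalues then lie in $[\frac12,2]$.

In the graph problem, the path weights exceed $0.09$, so (2) gives margin $1/125$. Different vectors $x$ give different graphs. In the latent problem, $x=0$ is a unit model without hidden nodes. The choice $x=e_k$ corresponds to a hidden root pointing to $i_k$ with weight $\sqrt\epsilon$.

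*Step 2: fixing the randomness.* For the graph problem, draw $x$ uniformly. For the latent problem, give $x=0$ probability $1/2$ and each $e_k$ probability $1/(2n)$.

For a fixed tree, $z$ and $x$, the answer is constant for small $\epsilon$. By dominated convergence and Fubini's theorem, there are a tree and a point $z_0$, outside its exceptional set in Lemma A.2, whose eventual answer is correct with probability at least $2/3$ over $x$.

In the latent problem, this tree is correct at $0$ and at $n/3$ or more of the $e_k$.

In the graph problem, let $\mathcal C$ be the set of $x$ at which it is correct. For each $k$, at least $2|\mathcal C|-2^n\ge|\mathcal C|/2$ members of $\mathcal C$ remain in $\mathcal C$ when bit $k$ is flipped. So some member has at least $n/2$ neighbors in $\mathcal C$.

In both cases Lemma A.2 applies with $|\mathcal K|\ge n/3$.

*Step 3: extracting a matrix product.* Let $W$ and $D$ now correspond to $(z_0,u_\epsilon)$, and put $U=(I-W)^{-1}$. Split the nodes into consecutive groups of sizes $n$, $n$ and $p-2n$. Over $\mathcal R$, consider

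$$\Sigma'=U^{\mathrm T}(D+E)U,\qquad E=\begin{bmatrix}0&s_1A&s_2B\\ s_1A^{\mathrm T}&0&s_3C\\ s_2B^{\mathrm T}&s_3C^{\mathrm T}&0\end{bmatrix}.$$

Write $s=s_1s_2s_3$ and $J=B^{\mathrm T}AC$, with $J$ indexed by the third group. Direct multiplication gives $D+E=V^{\mathrm T}D'V$, where

$$V=\begin{bmatrix}I&s_1A&s_2B\\0&I&s_3C-s_1s_2A^{\mathrm T}B\\0&0&I+s\Gamma\end{bmatrix}.$$

Here $\Gamma$ is strictly upper triangular, with $\Gamma_{jl}=(J_{jl}+J_{lj})/D_{jj}$ for $j<l$. On the third group, $D'_{jj}=D_{jj}+2sJ_{jj}$, and elsewhere $D'=D$.

Thus $\Sigma'$ has the form (1), with diagonal $D'$ and $I-W'=(I-W)V^{-1}$. On the third group, $W'=W+s(I-W)\Gamma$.

For $k\in\mathcal K$, put a variable vector $B_k$ in column $i_k$ of $B$. Put a variable vector $C_k$ in column $i_k+2$ of $C$ for the graph problem, and in column $i_k$ for the latent problem. Set all other columns to zero.

In the graph problem, the diagonal of $J$ and the rows $i_k+1$ of $\Gamma$ vanish. In the latent problem, only the diagonal entries $i_k$ of $D$ change. Therefore $\Sigma'=\Phi(z',u')$, where

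$$u'_k=(u_\epsilon)_k+\kappa\,s\,B_k^{\mathrm T}AC_k\qquad(k\in\mathcal K).$$

Here $\kappa=1$ for the graph problem and $\kappa=2$ for the latent problem. The other coordinates of $u$ do not change. The coefficients of $z'-z_0$ are multilinear in the corresponding matrices among $A,B,C$, and they stay bounded as $\epsilon\to0$.

Since $s\,s_i=0$, Taylor expansion shows that the coefficient of $s$ in $Q_\epsilon(\Sigma')$ is

$$\kappa\sum_{k\in\mathcal K}\frac{\partial G_\epsilon}{\partial u_k}\,B_k^{\mathrm T}AC_k+R_\epsilon(A,B,C),$$

where $R_\epsilon$ is trilinear with bounded coefficients. By Lemma A.1, this form has rank at most $6L$.

Divide each $C_k$ by $\kappa\,\partial_{u_k}G_\epsilon$. This preserves the rank bound and sends the remainder to zero. The limit is $\sum_{k\in\mathcal K}B_k^{\mathrm T}AC_k$, the tensor of multiplying an $n\times n$ matrix by an $n\times|\mathcal K|$ matrix. It restricts to square matrix multiplication of size $\lceil n/3\rceil\ge2$. Bini's theorem gives $18T=6L\ge(n/3)^\omega$. ∎

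### A.3 Upper Bounds

We use the standard fact that inversion and unpivoted factorization of an $r\times r$ positive definite matrix take $O(r^\tau)$ operations (Bürgisser et al., 1997, Chapter 16).

**Proof of Theorem 2.4.** The recursion has at most $h=\lceil\log_2p\rceil+1$ levels. Put $\zeta=\delta/(10h)$.

The singular values of a $k\times s$ standard Gaussian matrix, $k\ge s$, lie within $\sqrt s+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t^2=10s\log p$ and a union bound over at most $p^s$ sets of columns. For $C$ large, step 1 preserves squared norms within a factor $1\pm\zeta$ on the span of any $s$ columns, except with probability $2p^{-4}$.

Each sketch is fresh, and there are fewer than $2p$ calls. So all sketches have this property with probability at least $1-1/p$. On this event, any $s$ columns remain linearly independent in every call with parameter $s$.

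A conditional variance is the squared distance from a column to the span of the selected columns. Each such distance in a call involves at most $s$ columns, and step 4 preserves it exactly. By induction over the levels, each selected variance is at most

$$\Big(\frac{1+\zeta}{1-\zeta}\Big)^h\le1+\frac\delta3$$

times the minimum. The ordering is $\delta$-greedy, hence causal, and the final factorization returns $W$.

A call with parameter $s$ receives at most $r=\min\{p,3Ms\}$ rows. Apart from its recursive calls, it costs $O(pr^{\tau-1})=O(Ms\,p^{\tau-1})$. The parameters on one level sum to at most $p$. The total is therefore $O(hMp^\tau)$, as claimed.

Square roots are needed only for the pivots in the initial factorization. If the eigenvalues lie in $[\frac12,2]$, so do these pivots. Newton's iteration then gives a matrix $Y$ with

$$(1-\delta/20)\Sigma\preceq Y^{\mathrm T}Y\preceq(1+\delta/20)\Sigma,$$

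using $O(p\log(2/\delta))$ further operations. Conditional variances change by at most the same factors, so the ordering is still $\delta$-greedy. The Gaussian entries serve as the random constants of the tree. ∎

**Proof of the upper bound in Theorem 3.1.** Order the observed nodes consistently with the full DAG. Then $\det\Sigma$ is the product of their pivots.

The noise $N_j$ is uncorrelated with the parents of $j$ and with all earlier nodes, so each pivot is at least one. It equals one exactly when $\sum_iW_{ij}X_i$ lies in the span of the earlier observed variables. The full covariance is nonsingular, so this happens exactly when $j$ has no hidden parent. Thus $\det\Sigma>1$ if and only if a hidden parent exists. The determinant is computable in $O(p^\tau)$ operations, and in NC for rational inputs (Berkowitz, 1984). ∎
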